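# Least-Squares Forward Selection Finds Almost Every Markov Blanket in Linear Time, and Exact Tests Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-backward selection with early dropping (FBED) is known to identify the Markov blanket when it has an independence oracle. In practice it is run on few samples, with regression tests that are usually misspecified. We prove a guarantee for this situation. Take any discrete Bayesian network on $p$ predictors, possibly with latent confounders. Suppose that the part around the target has bounded size and random tables, and that no blanket variable is nearly determined by the other predictors. Then FBED with additive least-squares tests, decreasing thresholds and a nonparametric backward phase returns the exact Markov blanket with high probability, using $O(p)$ tests and $O(\log p)$ samples. The rest of the network is arbitrary, and neither faithfulness nor an eigenvalue condition is assumed. The result follows from a general principle: in any connected analytic family of mechanisms, one nearly additive member guarantees recovery for almost all members. The misspecification is essential. On some of the same networks, forward selection with exact conditional independence tests selects $p^{\Omega(1)}$ variables before the first member of the blanket.

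## 1 Introduction

Feature selection looks for a smallest set of predictors that carries all the information about a target. Such a set is called a Markov blanket. In a causal network it consists of the parents, children and spouses of the target, together with further variables if there are latent confounders.

A blanket of size $k$ can be found by examining about $p^k$ subsets. Stepwise methods are popular because they avoid this search. Borboudakis and Tsamardinos (2017) accelerated them by temporarily dropping variables that appear uninformative. They proved that the resulting algorithm, FBED, finds the blanket of a faithful Bayesian network or maximal ancestral graph, given an independence oracle.

This guarantee leaves three gaps. First, it does not bound the number of variables selected along the way, which governs both running time and sample size. The tension between these two costs is an old concern (Peña et al., 2007). Second, faithfulness holds for almost all parameters (Meek, 1995; Boeken et al., 2024), but its finite-sample form, strong faithfulness, can fail for most of them (Uhler et al., 2013). Third, the tests used in practice fit additive regression models, and so do not test conditional independence at all.

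Existing finite-sample results restrict the whole distribution or pay a higher power of $p$. Wang (2009) analyzes forward regression for a correct linear model with bounded eigenvalues. Li and Duan (1989) allow an unknown link, but need a single-index model and a linearity condition on the design. Gao and Aragam (2021) assume a condition that keeps greedy search inside the blanket. Bresler (2015) bounds the forward phase for Ising models of bounded degree. For interactions of order $r$, the methods of Hamilton et al. (2017) and Klivans and Meka (2017) take time $p^{O(r)}$, and Lee et al. (2026) also search over subsets. Closest to our work is the smoothed analysis of juntas, under perturbed product distributions (Kalai et al., 2009) and Markov random fields with perturbed external fields (Chandrasekaran and Klivans, 2025). These two results have much better dependence on $k$ than ours, but they impose a model on all $p$ predictors.

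In this work we address the three gaps together, for blankets of bounded size. We show that:

- **(a)** FBED with least-squares tests finds the blanket with $O(p)$ tests and $O(\log p)$ samples, for almost every member of any analytic family with a nearly additive member (Theorem 1).
- **(b)** Bayesian networks with latent confounders form such families, even if only the tables around the target vary (Theorem 2). For this class we know of no published guarantee other than a search over subsets.
- **(c)** These statements become false if the forward phase uses exact tests (Theorem 3).

The constants in (a) and (b) do not depend on $p$, but those given by our proof are extremely large.

## 2 Notation and Preliminaries

The target is $T\in\{-1,1\}$. The predictors $X=(X_1,\dots,X_p)$ each take between $2$ and $q$ values. We identify sets of predictors with sets of indices, and write $X_{-j}$ for all predictors except $X_j$. The data are $n$ independent samples. A **Markov blanket** is a minimal set $M$ such that $T\perp X\mid X_M$.

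### 2.1 Criteria for Variable Selection

Let $\mathcal A(S)$ be the space of **additive** functions $a+\sum_{i\in S}g_i(X_i)$. It is spanned by the constant and the indicators $1\{X_i=x\}$, $i\in S$. We use the criteria

$$R(S)=\min_{g\in\mathcal A(S)}\mathbb E(T-g)^2,\qquad V(S)=\mathbb E\big(T-\mathbb E[T\mid X_S]\big)^2,$$

and write $\hat R,\hat V$ for their values under the empirical distribution. The difference $\hat R(S)-\hat R(S\cup i)$ is, up to scaling, the numerator of the partial $F$ statistic. A **test** is one evaluation of a criterion. By **exact tests** we mean scoring a candidate $X_i$ by the true conditional mutual information $I(T;X_i\mid X_S)$.

### 2.2 Local Models and Environments

We separate the mechanism around the target from the rest of the distribution.

A **local model** consists of a set $M$ of at most $k$ predictors and positive weights $w_\theta(t,x_M)$. The weights are real-analytic in a parameter $\theta$, which ranges over a connected open subset $\Theta$ of a Euclidean space. An **environment** is a distribution $Q$ on any number $p$ of predictors that include $M$. Together they define

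$$P_\theta(t,x)\ \propto\ w_\theta(t,x_M)\,Q(x). \tag{1}$$

Under $P_\theta$ we have $T\perp X\mid X_M$, and the regression function $y_\theta=\mathbb E_\theta[T\mid X]$ does not depend on $Q$. We write $\|\cdot\|_\theta$ for the norm of $L^2(P_\theta)$. The environment is fixed first, and $\theta$ is then drawn at random. The algorithm knows none of $M$, $w$, $\theta$ and $Q$.

An environment is **$c$-distinguishable** if

$$Q\big(X_j\ne\varphi(X_{-j})\big)\ge c\qquad\text{for every }j\in M\text{ and every function }\varphi.$$

Some such condition is needed for exact recovery, since a variable cannot be told apart from its duplicate. Variables outside $M$ may be perfectly collinear.

### 2.3 Bayesian Networks with Latent Confounders

Consider a Bayesian network whose nodes are $T$, the predictors, and latent variables without parents. Every node has between $2$ and $q$ states. Reading a shared latent parent as a bi-directed edge, such networks realize every directed maximal ancestral graph (Richardson and Spirtes, 2002).

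Let $N$ be the smallest set of nodes that contains $T$ and its children and, with any node, contains its latent parents and all their children. The **local part** of the network consists of $N$ and the parents of nodes in $N$. Let $M$ be the set of predictors in the local part. These are the vertices adjacent to $T$ or joined to it by a collider path, so $M$ is the graphical Markov blanket. Without latent variables, $N$ is just $T$ and its children.

The **local tables** $\theta$ are the conditional probability tables of the nodes in $N$. The environment $Q$ is the distribution of the predictors when all rows of the local tables are uniform.

For example, $Q$ is $\epsilon^{D+1}$-distinguishable if each blanket variable has at most $D$ children and the non-local tables of these variables and children have entries at least $\epsilon\le1/q$. Unbounded degrees are also allowed, as long as the other predictors do not nearly determine a blanket variable.

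## 3 Identifying Markov Blankets in Linear Time

### 3.1 Early Dropping with Least-Squares Tests

Algorithm 1 is FBED with three modifications. Run $r$ uses the threshold $1/r$, all $K$ runs are executed, and the backward phase uses the nonparametric criterion.

> **Algorithm 1.** *Input:* data and a number of runs $K$.
>
> 1. Set $S\leftarrow\emptyset$.
> 2. *Forward phase.* For $r=1,\dots,K$, let $\mathcal C$ be the set of predictors outside $S$, and repeat until $\mathcal C$ is empty:
>    - Choose $i^*\in\mathcal C$ minimizing $\hat R(S\cup i^*)$ and remove it from $\mathcal C$.
>    - If $\hat R(S)-\hat R(S\cup i^*)>1/r$, add $i^*$ to $S$.
>    - Drop from $\mathcal C$ every $i$ with $\hat R(S)-\hat R(S\cup i)\le1/r$.
> 3. *Backward phase.* While some $i\in S$ has $\hat V(S\setminus i)-\hat V(S)\le1/K$, remove the one with the smallest difference.
> 4. Return $S$.

Each selection lowers $\hat R\in[0,1]$ by more than $1/K$, so fewer than $K$ variables are selected. The algorithm therefore performs $O(Kp+K^2)$ tests. For fixed $K$ and $q$ it takes time $O(np)$, which is linear in the size of the data.

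### 3.2 One Parameter Value Suffices

**Definition 1 (Anchor).** A variable $X_j$, $j\in M$, is **anchored** for a class $\mathcal Q$ of environments if there are $\theta^*\in\Theta$, an additive function $g=\sum_{i\in M}g_i(X_i)$ and $\kappa>0$ such that, for all $Q\in\mathcal Q$,

$$\big\|g_j-\mathbb E_{\theta^*}[g_j\mid X_{-j}]\big\|_{\theta^*}\ \ge\ \|y_{\theta^*}-g\|_{\theta^*}+\kappa .$$

In words, at one parameter value the main effect of $X_j$ exceeds the error of the additive model. This value may depend on $j$. It may also lie far from every parameter that can actually be drawn.

**Theorem 1.** *Fix $q$, a local model, a probability distribution $\Lambda$ on $\Theta$ with a density, and a class $\mathcal Q$ for which every variable in $M$ is anchored. For each $\delta\in(0,1/2)$ there is $K_0$ with the following property. Let $K\ge K_0$, let $Q\in\mathcal Q$ have any number $p$ of predictors, and let*

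$$n\ \ge\ (qK)^{CqK}\log(p/\delta),$$

*where $C$ is an absolute constant. Then Algorithm 1 returns $M$ with probability at least $1-\delta$ over $\theta\sim\Lambda$ and the sample. The same holds if its forward phase is replaced by $K$ steps of ordinary forward selection on $\hat R$.*

**Proof.** See Appendix A. ∎

The proof has two parts. The partial covariance of $T$ and $X_j$, given any *fixed* linear space of regressors, is analytic in $\theta$ with bounds that do not depend on the space. It is therefore rarely small. However, the algorithm selects a space that depends on $\theta$. Here we use the fact that a residual orthogonal to each variable is orthogonal to their span. This lets us pool the sets selected at many parameter values into one fixed space.

Passing from one parameter value to almost all of them is the idea of Meek (1995). The analyticity of weighted projections is familiar from the theory of composite media (Golden and Papanicolaou, 1983). Our choice of scales follows the energy increment in the strong regularity lemma (Alon et al., 2000).

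### 3.3 Bayesian Networks

**Theorem 2.** *For all $k,q$, all $c,\sigma\in(0,1]$ and all $\delta\in(0,1/2)$ there is $K_0$ with the following property. Take any network of Section 2.3 whose local part has at most $k$ nodes and whose environment is $c$-distinguishable. Draw its local tables from a distribution with density at most $1/\sigma$ relative to the uniform one. If $K\ge K_0$ and*

$$n\ \ge\ (qK)^{CqK}\log\frac{p}{\sigma\delta},$$

*then both algorithms of Theorem 1 return the Markov blanket of $T$ with probability at least $1-\delta$.*

**Proof.** See Appendix A. ∎

The local tables may be small random perturbations of arbitrary ones, including parities. Spouses and the ends of long collider paths can be marginally independent of $T$, yet the additive forward phase finds them.

The constants need not be known. If $\log p=o(n)$, let $K$ be the largest integer with $(qK)^{CqK}\le\sqrt{n/\log p}$. The error probability then tends to zero, uniformly over the networks of Theorem 2.

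Both orders in $p$ are optimal. Consider independent fair predictors, one of which, at an unknown position, is the parent of $T$. Each sample carries at most one bit about that position, and $\Omega(p)$ predictors must be inspected.

### 3.4 Other Local Models

Anchors are often immediate. In the following examples the blanket variables take values $\pm1$.

- **Markov networks of any order.** Let $w_\theta$ be the product of the factors containing $T$, with arbitrary positive tables. Set one factor containing $X_j$ to $e^{tx_j}$ and the others to $1$. Then $y_{\theta^*}=\tanh(1)X_j$ and $X\sim Q$. This anchors $X_j$ for the $c$-distinguishable environments.
- **A single random number.** Let $w_\theta=1+t((1-\theta)f+\theta g)$ for $\theta\in(0,1)$, where $f(x_M)\in[-1,1]$ is arbitrary and $g=\frac1{2k}\sum_{j\in M}x_j$. For the same environments, any $\theta^*$ close enough to $1$ anchors every variable. Theorem 1 applies even if $\theta$ is drawn from a short interval near $0$.
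- **Random external fields.** Let $w_\theta=(1+tf(x_M))\exp(\sum_{j\in M}\theta_jx_j)$, where $|f|<1$ and $f$ depends on all its arguments. Take the environments with $Q(x_M\mid x_{-M})\ge c$ for all $x$. Set $\theta^*_j=0$, and use large fields to concentrate $X_{M\setminus j}$ on a configuration at which $f$ depends on $x_j$. Let $g=g_j$ be the restriction of $f$ to that configuration. In Definition 1 the left side stays bounded below, while $\|y_{\theta^*}-g\|_{\theta^*}\to0$ uniformly in $Q$.

## 4 Comparing Least-Squares and Exact Tests

### 4.1 Exact Tests Can Be Trapped

One might expect correct tests to do at least as well as misspecified ones. The next theorem shows that they need not. It covers ordinary forward selection, and hence the growing phase of IAMB (Tsamardinos et al., 2003). It also covers FBED with any number of runs and any nonnegative threshold in each run.

Let $T$ have $k$ binary parents and no children. Draw the entries of its table $f(x_M)=\mathbb E[T\mid x_M]$ independently and uniformly from $[-1,1]$.

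**Theorem 3.** *For each $k\ge3$ there is a set $\mathcal G_k$ of tables whose probability is positive and tends to $1$ as $k\to\infty$, such that the following holds. For every integer $s\ge10^5$ there is a $\frac1{20}$-distinguishable environment with $q=2^{k+1}+2$ and $p\le s^{2^k}$ in which, for every $f\in\mathcal G_k$, a forward phase with exact tests selects no parent of $T$ until it has selected at least $s$ other variables. The network can be taken faithful for almost every $f$.*

**Proof.** See Appendix A. ∎

On these networks, Algorithm 1 needs a number of selections that does not depend on $s$. With exact tests the conditioning sets reach size $p^{\Omega(1)}$, or the blanket is missed.

### 4.2 The Environment Must Be Chosen First

In Theorems 1 and 2 the exceptional parameters depend on the environment. No algorithm based on bounded-order tests can avoid this. The following is a variant of an observation of Angluin et al. (2010) on random concepts under adversarial distributions.

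**Proposition 4.** *Let $f$ be drawn as above. With probability tending to $1$ as $k\to\infty$, there are $\frac13$-distinguishable environments, depending on $f$, with the following property. Any algorithm that only queries the exact joint distribution of $T$ and a bounded number of predictors needs $\Omega(p^{k/40})$ queries to find $M$ with probability $1/2$.*

**Proof.** See Appendix A. ∎

### 4.3 Discussion

A typical table is thus not enough for fast discovery. What suffices is a table chosen independently of the rest of the network. Lemeire and Janzing (2013) proposed independence of mechanisms as a replacement for faithfulness, and Theorem 2 gives this principle a computational consequence.

The results have two main limitations. First, $K_0$ comes from a compactness argument and a recursion of tower type. The theorems settle the dependence on $p$, but give no practical sample size. Second, they do not cover logistic tests, or early dropping with one fixed threshold.

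## 5 Conclusion

We proved that forward-backward selection finds Markov blankets of bounded size in linear time from logarithmically many samples, for almost every local mechanism and in every distinguishable environment. This includes Bayesian networks with latent confounders. The guarantee holds for additive least-squares tests and fails for exact ones. The main open problem is the true dependence on the blanket size and the failure probability.

## Appendix A. Proofs

We begin with three lemmas for Theorem 1. The first rests on a classical determinant formula (see Ben-Tal and Teboulle, 1990). Put $J(s)=d\cdot d!$ with $d=1+qs$.

**Lemma 1.** *Let $|S|\le s$ and let $u$ be a function of $(T,X)$ with $|u|\le1$. Under any distribution, the projection of $u$ on $\mathcal A(S)$ is a combination of the constant and indicators whose coefficients have absolute sum at most $J(s)$.*

**Proof.** Let $F$ be the $0/1$ matrix whose rows are the support points and whose columns are a basis chosen among these functions. Let $D$ be the diagonal matrix of probabilities, and let $F^i$ be $F$ with column $i$ replaced by $u$. By Cramer's rule and the Cauchy–Binet formula, coefficient $i$ equals

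$$\frac{\sum_I\det D_I\,\det F_I\,\det F^i_I}{\sum_I\det D_I\,(\det F_I)^2},$$

where $I$ ranges over the row sets giving square submatrices. Each $\det F_I$ is an integer, so $|\det F_I|\le(\det F_I)^2$. Also $|\det F^i_I|\le d!$. Hence each of the at most $d$ coefficients is at most $d!$ in absolute value. ∎

Now take the setting of Theorem 1. Put $\delta_1=\delta/(6k+2)$, and choose a compact $\Theta_0\subset\Theta$ with $\Lambda(\Theta_0)\ge1-\delta_1$.

Fix $j\in M$ and its anchor. Write $g_j=b\,e$, where $b=\max|g_j|>0$, so that $|e|\le1$. Call a linear space $\mathcal F$ of functions of $X_{-j}$ **admissible** if it contains $\mathcal A(M\setminus j)$. Let $z_\theta$ be the residual of $e$ after projection on $\mathcal F$ in $L^2(P_\theta)$, and define

$$\Gamma_{Q,\mathcal F}(\theta)=\mathbb E_\theta[Tz_\theta]=\mathbb E_\theta[y_\theta z_\theta].$$

Note that $\|z_\theta\|_\theta\le1$.

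**Lemma 2.** *The functions $\Gamma_{Q,\mathcal F}$, for $Q\in\mathcal Q$ and admissible $\mathcal F$, are equicontinuous on $\Theta_0$. There is $\eta\in(0,1)$ such that all of them satisfy $\Lambda\{|\Gamma_{Q,\mathcal F}|\le3\eta\}\le\delta_1$.*

**Proof.** The finitely many functions $\theta\mapsto w_\theta(t,x_M)$ extend holomorphically to a complex neighbourhood $U$ of $\Theta$ on which their real parts are positive. Put $w^\pm_\theta=w_\theta(1,\cdot)\pm w_\theta(-1,\cdot)$. Let $\Pi$ be the orthogonal projection of complex $L^2(Q)$ on the complexification of $\mathcal F$. On this subspace define $A_\theta u=\Pi(w^+_\theta u)$.

On a compact subset of $U$ we have $\operatorname{Re}w_\theta\ge a_1>0$ and $|w_\theta|\le a_2$, with constants that depend only on that subset and the local model. There, $\operatorname{Re}\langle A_\theta u,u\rangle\ge2a_1\|u\|^2$, so $A_\theta$ is invertible and $\|A_\theta^{-1}\|\le1/(2a_1)$. For real $\theta$ the normal equations give

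$$\Gamma_{Q,\mathcal F}(\theta)=\frac{\mathbb E_Q\big[w^-_\theta\big(e-A_\theta^{-1}\Pi(w^+_\theta e)\big)\big]}{\mathbb E_Q\,w^+_\theta}.$$

The right side is holomorphic on $U$, and on the compact subset it is bounded by $(a_2/a_1)(1+a_2/a_1)$. The family is therefore locally uniformly bounded. Cauchy's estimates give equicontinuity.

At the anchor, $z=z_{\theta^*}$ is orthogonal to $g-g_j$. Since $\mathcal F$ consists of functions of $X_{-j}$, Definition 1 gives $b\|z\|\ge\|y_{\theta^*}-g\|+\kappa$. Thus

$$\Gamma_{Q,\mathcal F}(\theta^*)=b\|z\|^2+\mathbb E_{\theta^*}[(y_{\theta^*}-g)z]\ \ge\ \kappa\|z\|\ \ge\ \kappa^2/b .$$

Suppose that no $\eta$ works. Then the family contains functions $\Gamma_m$ with $\Lambda\{|\Gamma_m|\le1/m\}>\delta_1$. By Montel's theorem, a subsequence converges locally uniformly to a holomorphic $\Gamma$, and $\Gamma(\theta^*)\ne0$. The function $\Gamma$ vanishes at every point that lies in infinitely many of the sets $\{|\Gamma_m|\le1/m\}$ along this subsequence. Such points have $\Lambda$-measure at least $\delta_1$. This is impossible, because a nonzero real-analytic function on the connected set $\Theta$ has a null zero set. ∎

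The next lemma handles the dependence of the selected set on $\theta$. Let $B_Q(s,\tau)$ be the set of $\theta\in\Theta_0$ for which there are sets $S\subseteq S'$ with $j\notin S$ and $|S|\le s$ such that, under $P_\theta$,

$$R(S)-R(S')\le\eta^2\qquad\text{and}\qquad R(S')-R(S'\cup i)\le\tau\ \text{ for all }i. \tag{2}$$

**Lemma 3.** *For every $s$ there is $\tau(s)>0$ such that $\Lambda\big(B_Q(s,\tau(s))\big)\le\delta_1$ for all $Q\in\mathcal Q$.*

**Proof.** By equicontinuity, $\Theta_0$ can be split into a number $m$ of cells on each of which every $\Gamma_{Q,\mathcal F}$ varies by at most $\eta$. The cells do not depend on $Q$ or $\mathcal F$. Put $J=J(ms+k)$ and $\tau=\tau(s)=\eta^2/(q+J)^2$.

Fix $Q$. From each cell that meets $B_Q(s,\tau)$, choose one point of that set, together with its sets $S,S'$. Let $\mathcal F$ be the additive space on the union of $M\setminus j$ and all the chosen sets $S$. This space is admissible and involves at most $ms+k$ variables.

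Consider one chosen point $\theta$. Let $u$ and $u'$ be the projections of $T$ on $\mathcal A(S)$ and $\mathcal A(S')$. Since $u\in\mathcal F$ is orthogonal to $z_\theta$,

$$\Gamma_{Q,\mathcal F}(\theta)=\mathbb E_\theta[(u'-u)z_\theta]+\mathbb E_\theta[(T-u')z_\theta].$$

The first term is at most $\eta$ in absolute value, because $\|u'-u\|_\theta^2=R(S)-R(S')$.

For the second term, note that an indicator of $X_i$ has norm at most $1$ and lies in $\mathcal A(S'\cup i)$. By (2), its inner product with $T-u'$ is at most $\sqrt\tau$ in absolute value. The constant is orthogonal to $T-u'$. By Lemma 1, $z_\theta$ is a combination of these functions with absolute coefficient sum at most $q+J$. So the second term is also at most $\eta$ in absolute value.

Hence $|\Gamma_{Q,\mathcal F}|\le2\eta$ at the chosen points, and $|\Gamma_{Q,\mathcal F}|\le3\eta$ on all of $B_Q(s,\tau)$. Lemma 2, applied to this one space $\mathcal F$, completes the proof. ∎

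### Proof of Theorem 1

*Sampling error.* Let $|S|\le K+1$. By Lemma 1, both $R(S)$ and $\hat R(S)$ are minima over the additive functions bounded by $J(K+1)$. They therefore differ by at most $(1+J(K+1))^2$ times the $\ell_1$ distance between the true and empirical laws of $(T,X_S)$. The same bound holds for $V$, whose minimizers are bounded by $1$.

Each such law has at most $2q^{K+1}$ cells, and it suffices to consider at most $p^{K+1}$ sets. By Hoeffding's inequality and a union bound, for a suitable $C$ and every $\theta$, with probability at least $1-\delta/2$,

$$|\hat R(S)-R(S)|\le\frac1{4K}\quad\text{and}\quad|\hat V(S)-V(S)|\le\frac1{4K}\qquad\text{whenever }|S|\le K+1. \tag{3}$$

*Forward phase.* Let $S_r$ be the selected set after run $r$, or after step $r$ for ordinary forward selection. These sets increase, and $|S_r|\le r$. For every positive integer $a\le K/3$ there is $r\in[a,3a]$ such that

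$$\hat R(S_r)-\hat R(S_r\cup i)\le1/a\qquad\text{for all }i. \tag{4}$$

For Algorithm 1 this holds because $\sum_{r=a}^{3a}1/r>1$, so one of these runs selects nothing. For ordinary forward selection, one of the steps $a+1,\dots,2a$ gains at most $1/a$, unless all predictors have already been selected.

Fix $j\in M$ and let $L=\lceil2/\eta^2\rceil$. Define

$$r_1=1,\qquad a_l=\max\{r_l,\lceil2/\tau(r_l)\rceil\},\qquad r_{l+1}=3a_l\qquad(l=1,\dots,L).$$

Let $K_0$ be the largest value of $r_{L+1}$ over $j\in M$. It does not depend on $Q$, and $K_0\ge2/\eta^2$ for each $j$.

Suppose that $\theta\in\Theta_0$, that (3) holds, and that $j\notin S_K$. The $L$ differences $R(S_{r_l})-R(S_{r_{l+1}})$ are nonnegative and sum to at most $1$. At least $L/2$ of them are therefore at most $\eta^2$.

For such an $l$, take $S=S_{r_l}$, and let $S'$ be the set given by (4) with $a=a_l$. Then $S\subseteq S'\subseteq S_{r_{l+1}}$. By (3), every true gain at $S'$ is at most $1/a_l+1/(2K)\le\tau(r_l)$. So (2) holds, and $\theta\in B_Q(r_l,\tau(r_l))$.

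Thus $\theta$ belongs to at least half of $L$ fixed sets, each of measure at most $\delta_1$. By Markov's inequality this has probability at most $2\delta_1$.

*Backward phase.* Apply Lemma 2 with $\mathcal F$ the space of all functions of $X_{-j}$. Outside a set of measure $\delta_1$, every $S\supseteq M$ satisfies

$$V(S\setminus j)-V(S)\ \ge\ \big\|y_\theta-\mathbb E_\theta[y_\theta\mid X_{-j}]\big\|_\theta^2\ \ge\ \Gamma_{Q,\mathcal F}(\theta)^2\ >\ 9\eta^2 .$$

In particular, $j$ belongs to every Markov blanket. By (3), for the sets visited by the algorithm the empirical difference exceeds $1/K$. For $i\in S\setminus M$ the true difference is zero, so the empirical one is at most $1/(2K)$. Started from a superset of $M$, the backward phase therefore returns $M$.

The total failure probability is at most $\delta/2+\delta_1+3k\delta_1=\delta$. ∎

### Proof of Theorem 2

*The network has the form (1).* Tables outside $N$ involve neither $T$ nor a latent node of $N$. Tables in $N$ involve no other latent nodes. After summing over the latent variables, the joint law therefore factors as $\phi_\theta(t,x_M)\psi(x)$. Here $\phi_\theta$ is a polynomial in $\theta$, and it is positive on the connected open set $\Theta$ of positive tables. For uniform rows $\phi_\theta$ is constant in $(t,x_M)$, so $\psi\propto Q$.

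*An unpredictable function of $X_j$.* Write $\pi_x=Q(X_j=x\mid X_{-j})$. Then $\sum_x\pi_x(1-\pi_x)\ge1-\max_x\pi_x$, and the right side has mean at least $c$. So for some state $x^*_j$, the function $e=2\cdot1\{X_j=x_j^*\}-1$ satisfies

$$\mathbb E_Q\operatorname{Var}_Q(e\mid X_{-j})\ge4c/q. \tag{5}$$

There are finitely many choices of the local graph, its state spaces and the states $x_j^*$. Fix one, and let $\mathcal Q$ be the corresponding class of environments. It suffices to anchor each $X_j$. We then apply Theorem 1 with the uniform distribution and failure probability $\sigma\delta$, and take the largest $K_0$ over the choices.

*A collider path.* By the definition of $M$, there is a chain of observed nodes $T=v_0,v_1,\dots,v_m=X_j$ in which consecutive nodes share a latent parent, with two permitted exceptions. The first link may be an edge $v_0\to v_1$, and the last may be an edge $v_{m-1}\leftarrow v_m$. Take a shortest chain. Its observed nodes and its latent parents are distinct, since a repetition would give a shortcut. Its latent nodes and the heads of all its edges lie in $N$.

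*The tables.* For each node $v$ in the local part, mark one state. Mark $1$ for $T$ and $x_j^*$ for $X_j$. Let $e_v$ be $1$ on the marked state and $-1$ elsewhere, and write $e_i=e_{v_i}$. Let $\nu_v$ give mass $1/2$ to the marked state and spread the rest evenly, so that $e_v$ has mean zero under $\nu_v$.

For $0<\epsilon\le1/9$ put $\rho_i=\epsilon^{2^{m-i}}$. If the link between $v_{i-1}$ and $v_i$ is an edge, give it weight $\rho_i$. If it is a latent parent, give weight $1/3$ to the edge into $v_{i-1}$ and $3\rho_i$ to the edge into $v_i$. All other edges get weight zero. Writing $\lambda_{uv}$ for these weights, define the table of $v\in N$ by

$$\theta^*_v(x\mid\text{parents})=\nu_v(x)\Big(1+e_v(x)\sum_{u\to v}\lambda_{uv}e_u\Big).$$

The weights into a node sum to at most $2/3$. These are therefore valid tables, with entries at least $1/(6q)$. It follows that $P_{\theta^*}(x)\ge(6q)^{-k}Q(x)$. By (5),

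$$\big\|e_m-\mathbb E_{\theta^*}[e_m\mid X_{-j}]\big\|_{\theta^*}\ \ge\ \gamma:=\sqrt{(6q)^{-k}\,4c/q}. \tag{6}$$

*The regression function.* Expand the product of the tables and sum over the latent nodes. Each observed node contributes at most one incoming edge. A latent node must contribute both of its edges or neither, because its function $e_v$ has mean zero. Every interior node of the chain is a collider, so the surviving terms correspond to sets of pairwise non-adjacent links.

Up to a factor that does not involve $t$, the result is $Z_0$, where

$$Z_{m+1}=Z_m=1,\qquad Z_{i-1}=Z_i+\rho_ie_{i-1}e_iZ_{i+1}.$$

Put $y_i=\rho_ie_iZ_{i+1}/Z_i$ for $1\le i\le m$, and $y_{m+1}=0$. Then $Z_{i-1}=Z_i(1+e_{i-1}y_i)$. Since $e_0=T$, we obtain $y_{\theta^*}=y_1$. Moreover,

$$y_i=\frac{\rho_ie_i}{1+e_iy_{i+1}}=\rho_i(e_i-y_{i+1})+\frac{\rho_ie_iy_{i+1}^2}{1+e_iy_{i+1}}.$$

By downward induction, $Z_i>0$ and $|y_i|\le2\rho_i$. The last term is thus at most $8\rho_i\rho_{i+1}^2$ in absolute value for $i<m$, and it is zero for $i=m$. Define

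$$g=\sum_{i=1}^m(-1)^{i-1}\rho_1\cdots\rho_i\,e_i,\qquad b=\rho_1\cdots\rho_m .$$

Our choice of weights gives $\rho_{i+1}=\epsilon\,\rho_{i+2}\cdots\rho_m$. Unrolling the recursion,

$$|y_{\theta^*}-g|\ \le\ 8\sum_{i=1}^{m-1}\rho_1\cdots\rho_i\,\rho_{i+1}^2\ \le\ 8k\epsilon b .$$

The function $g$ is additive and $g_j=\pm b\,e_m$. Take $\epsilon=\min\{1/9,\gamma/(16k)\}$. By (6), Definition 1 holds with $\kappa=b\gamma/2$. ∎

### Flat Tables

The two negative results use the following lemma. Expectations are over a uniform $H\in\{-1,1\}^k$, and $\chi_A=\prod_{i\in A}H_i$. Put $\alpha=10^{-3}$.

For a table $f$, list the functions $\chi_A$ and $\sqrt3f\chi_A$ with $|A|\le d$ in a vector $u$, starting with the constant $1$. Let $D$ be its length and $G=\mathbb E[uu^\top]$. Call $f$ **$d$-flat** if the absolute values of the entries of $G-I$ sum to at most $\alpha$.

**Lemma 4.** *A random table is $d$-flat with probability at least $1-3D^22^{-k/2}/\alpha$. A $d$-flat table $f$ has $\operatorname{Var}f\ge1/4$ and $|\mathbb Ef\chi_A|\le\alpha$ for $|A|\le d$. Moreover, there is a density $\mu_f$ with $|\mu_f-1|\le2\alpha$ such that, if $H$ has density $\mu_f$ and $\mathbb E[T\mid H]=f$, then $T$ and any $d$ coordinates of $H$ are independent and uniform.*

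**Proof.** For random $f$, each entry of $G$ is an average of $2^k$ independent terms bounded by $3$. Its mean is the corresponding entry of $I$, and its standard deviation is at most $3\cdot2^{-k/2}$. Markov's inequality gives the probability bound. The moment bounds can be read from $G$.

Let $\iota$ be the first coordinate vector and put $\mu_f=u^\top G^{-1}\iota$. The Neumann series gives $\|G^{-1}\iota-\iota\|_1\le\alpha/(1-\alpha)$, so $|\mu_f-1|\le2\alpha$. Finally, $\mathbb E[\mu_fu]=\iota$. This says that $\mu_f$ is a density, and that every nonconstant product of $T$ and at most $d$ coordinates, with or without the factor $T$, has mean zero. ∎

### Proof of Theorem 3

Let $\mathcal G_k$ be the compact set of $1$-flat tables. By Lemma 4 its probability tends to $1$. It contains a neighbourhood of $H_1H_2H_3/\sqrt3$, for which $G=I$, so its probability is positive.

Information is measured in nats. Pinsker's inequality and the $\chi^2$ bound give, for any variable $Y$,

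$$\tfrac12\operatorname{Var}\mathbb E[T\mid Y]\ \le\ I(T;Y)\ \le\ \frac{\operatorname{Var}\mathbb E[T\mid Y]}{1-(\mathbb ET)^2}. \tag{7}$$

*Construction.* For $f\in\mathcal G_k$ let $v_f=(f-\mathbb Ef)/\sqrt{\operatorname{Var}f}$, so that $\|v_f\|=1$ and $|v_f|\le4$. Put $h=(200s)^{-1/2}$. Choose $\mathcal N\subset\mathcal G_k$ with $|\mathcal N|\le(6/h)^{2^k}$ such that every $v_f$ is within $h/2$ in $L^2$ of some $v_a$, $a\in\mathcal N$.

Let the parents $H=X_M$ be uniform, and let $\xi$ be independent and uniform on $[0,1]$. For each $a\in\mathcal N$ define:

- a message $L_a$, equal to a blank symbol $\star$ if $\xi<\mu_a(H)/2$ and to $H$ otherwise;
- a sign $C_a$ with $\mathbb E[C_a\mid H,\xi]=\frac1{10}v_a(H)\,1\{\xi>3/4\}$, the signs being independent given $(H,\xi)$;
- an independent pad $W_a$, uniform on $\mathbb Z_{2^k+1}$, a group in which we also encode $L_a$.

The predictors are the parents, two **shares** $(C_a,W_a)$ and $(C_a,W_a+L_a)$ for each $a$, and $s$ **distractors**. Each distractor independently equals $H$ with probability $1/s$ and $\star$ otherwise. Thus $p\le k+s+2(7200s)^{2^{k-1}}\le s^{2^k}$. The construction does not depend on $f$.

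Consider the event that $\xi<0.4$ and all distractors are blank. It has probability greater than $1/10$ and is independent of $(H,T)$. Given this event, the shares and distractors are independent of $(H,T)$. Two facts follow.

- Every guess of a parent from the other predictors errs with probability greater than $1/20$.
- If $S$ contains no parent, then $I(T;H\mid X_S)\ge I(T;H)/10\ge1/80$. Here we use that conditioning also on the indicator of the event cannot increase this information, because $T$ depends on everything else only through $H$.

Hence, until a parent is selected, every unselected distractor has gain at least $1/(80s)$. Now fix $f\in\mathcal G_k$.

*First selection.* By (7), a parent has gain at most $2\alpha^2$. A distractor has gain at most $1/s\le10^{-5}$. Either share of $a$ has gain $I(T;C_a)$. The sign $C_a$ is uniform, and

$$\mathbb E[TC_a]=\tfrac1{40}\sqrt{\operatorname{Var}f}\,\langle v_f,v_a\rangle .$$

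This gain is therefore strictly increasing in $|\langle v_f,v_a\rangle|$. By (7), its maximum is at least $\frac12(1/160)^2>10^{-5}$. The first selected variable is thus a share of an index $a$ with

$$\min_\pm\|v_f\pm v_a\|<h. \tag{8}$$

*Second selection.* Let $Y$ be a constant or any predictor other than the two shares of $a$. Then $I(T;C_a\mid Y)$ is at most $\log2$ minus the entropy of $C_a$ given $(H,\xi)$. This is at most the mean squared bias of $C_a$, and so at most $1/100$. In particular, every share has marginal gain at most $1/100$. The gain of $Y$ is now

$$I(T;Y\mid C_a)\le I(T;Y)+I(T;C_a\mid Y)\le2/100 .$$

The other share of $a$ reveals $L_a$. Given $H$, the message equals $H$ with probability at least $0.4$, so (7) gives $I(T;L_a)\ge1/20$. This share has gain at least $1/20-1/100=4/100$.

It is therefore the second variable selected, if there is one. This also holds with early dropping: if this share is dropped then so is every other candidate, and the next run restores them all.

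*Later selections.* Suppose that $S$ consists of both shares of $a$ and some distractors. On the event that $L_a$ or a selected distractor reveals $H$, no variable carries further information about $T$.

On the complementary event, $H$ has density $\mu_a$ and $\xi<3/4$, so all signs are independent fair coins. Every other share therefore has gain zero. By (8), $f$ is an affine function of the table $a$, up to an error of norm at most $h$. Under $\mu_a$, the table $a$ has conditional mean zero given any one parent, and $f$ has mean at most $3\alpha$ in absolute value. By (7), every parent has gain at most

$$2h^2=\frac1{100s}<\frac1{80s}.$$

While an unselected distractor is a candidate, it beats all parents and remaining shares. If one was dropped in the current run, then the threshold is at least $1/(80s)$, and no parent or remaining share passes it. So no parent is selected before all $s$ distractors.

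*Faithfulness.* The gains are continuous in $(Q,f)$ and $\mathcal G_k$ is compact. The strict comparisons above, including (8), therefore hold with a uniform margin and survive small changes of $Q$. Represent $Q$ by a complete directed acyclic graph on the predictors. For a fixed graph with finite state spaces, the unfaithful parameters form a null set (Meek, 1995). By Fubini's theorem, there are arbitrarily close environments for which almost every $f$ gives a faithful network. ∎

### Proof of Proposition 4

Take $d=\lfloor k/40\rfloor$. The entropy bound on binomial sums gives $D\le2^{k/5+1}$. By Lemma 4, $f$ is $d$-flat with probability tending to $1$.

Place parents with density $\mu_f$ at uniformly random positions, and let all other predictors be independent fair coins. These environments are $\frac13$-distinguishable. Any query containing at most $d$ parents returns the uniform distribution.

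Let $s$ bound the number of predictors in a query. Fix the algorithm's random choices and run it with all answers uniform. Each of its queries contains more than $d$ parents with probability at most $\binom s{d+1}(k/p)^{d+1}$. If none does, the true execution coincides with this one, whose fixed output equals $M$ with probability at most $1/\binom pk$. Success with probability $1/2$ therefore requires $\Omega(p^{d+1})$ queries. ∎
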